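# Adaptive Random Search with Pooled Loss Measurements: Feedback, Selection Bias, and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search under noise can save measurements by pooling them at the current estimate. For blindly drawn candidates, Zhou and Jiang proved that the true loss of such a search is eventually nonincreasing when the acceptance threshold is $c\sigma\sqrt{\log(k+1)/k}$ with $c>2\sqrt2$. We ask how much the rule that proposes candidates may be allowed to see. If it sees everything except the measurements in the pooled average, the guarantee holds exactly for $c>2$, and blind rules do no better in the worst case. If it also sees those measurements, one bit per acceptance can reverse the selection bias, and the guarantee holds exactly for $c\ge1+\sqrt2$. We also determine both critical constants for every polynomial rate of sampling near the optimum. At a quadratic minimum with uniform exploration, they differ precisely in dimensions five and above. A threshold that counts past acceptances comes arbitrarily close to the larger constant without knowing the rate.

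## 1 Introduction

Search methods based on noisy loss measurements often use their own history to choose candidates. Localized random search samples around the current estimate [1], step size rules react to past acceptances, and surrogate methods fit a model to measured values [2]. Each candidate is then compared with the current estimate, and noise can make a worse point win.

The classical protection is to remeasure the current estimate for every comparison [3, 4], which makes the comparison error independent of the history. Zhou and Jiang [5] instead pool the measurements at the current estimate. For blind search, they prove that the true loss is eventually nonincreasing if a threshold constant $c$ exceeds $2\sqrt2$. Zhou and Spall [6] derive convergence rates under the same condition. Both papers leave other search methods to future work.

Pooling raises a question that remeasurement does not. The error in the pooled average persists over many comparisons, so a rule that learns something about it can act on it. Which feedback is harmless, and how much larger must the threshold be for the rest?

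We show that the dividing line is the pooled sample itself. While that sample is hidden from the proposal rule, selection can only push its error downward, which protects the current estimate. Once it is visible, the rule can move from point to point until it finds one with a large positive error, and then challenge that point repeatedly. Each move uses up part of the available decrease in the loss, which limits this effect. The resulting critical constants are $2$ and $1+\sqrt2$. The constant $2\sqrt2$ becomes critical when the loss is unbounded below.

## 2 The Algorithm

Let $L$ be a loss on $\Theta\subseteq\mathbb R^p$, observed through measurements $y(\theta)=L(\theta)+\epsilon$. We use the algorithm of [5] with a general proposal rule.

1. **Initialization:** Fix $k_0\ge1$ and a point $\hat\theta_{k_0}=\hat\theta_0$. Let $Y_{k_0}$ be the mean of $k_0$ measurements there.

2. **Search step (iteration $k\ge k_0$):**
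   - Propose $\theta_{\rm new}(k+1)$, and let $\bar y_{k+1}$ be the mean of $k+1$ new measurements at that point.
   - Accept when
   $$\bar y_{k+1}<Y_k-\tau_k.\tag{1}$$
   - *If accepted:* put $\hat\theta_{k+1}=\theta_{\rm new}(k+1)$ and $Y_{k+1}=\bar y_{k+1}$.
   - *If rejected:* put $\hat\theta_{k+1}=\hat\theta_k$, take one more measurement $y$ there, and put $Y_{k+1}=(kY_k+y)/(k+1)$.

Unless stated otherwise, the threshold has the form used in [5]:
$$\tau_k=c\sigma u_k,\qquad u_k=\sqrt{\frac{\log(k+1)}{k}},\qquad c>0.\tag{2}$$
Let $I_k$ indicate acceptance at iteration $k$, and put $M_k=1+\sum_{j<k}I_j\le k$. We also introduce the *counting threshold*
$$\tau_k=b\sigma u_k+\sigma\sqrt{\frac{2\log M_k}{k}},\qquad b>\sqrt2.\tag{3}$$

Let $U_{k_0},U_{k_0+1},\dots$ be independent random inputs, independent of the noise. A proposal rule gives the candidate at iteration $k$ as a measurable function of the following information.

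- A **blind** rule uses only $k$ and $U_k$. This is the class considered in [5].
- A **masked** rule may also use earlier inputs, points, and decisions, and every past measurement except the $k$ measurements that form $Y_k$.
- An **unrestricted** rule may use those $k$ measurements as well.

Masked rules include localized random search, step sizes driven by acceptances, and surrogate models fitted to the data from rejected candidates and former estimates.

An acceptance is *false* if it increases the true loss. The search is *eventually monotone* if it makes only finitely many false acceptances.

*Relation to earlier work.* The analyses in [5, 6] take a union bound over all times at which the current estimate could have been accepted. They give no lower bound on admissible values of $c$. Chia and Glynn [7] obtain limit theorems for nonadaptive search without sequential comparisons.

Two ideas used below come from adaptive data analysis. Nie et al. [8] and Shin, Rinaldo, and Ramdas [9] determine the sign of a selection bias from monotonicity of the data collection rule. Blum and Hardt [10] use a threshold to limit the number of leaderboard updates, and hence the effect of adaptivity. For reused evaluation sets, Hu and Tang [11] suggest that selection error at the current estimate acts as an implicit threshold. Chen and Li [12] study protection by the winner's curse and give a finite example in which an adaptive challenger defeats it. Our results concern the exact thresholds needed over an infinite search.

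## 3 Convergence Analysis

**Definition 1.** A centered random variable $X$ is subgaussian with variance proxy $v$ if $\mathbb Ee^{\lambda X}\le e^{\lambda^2v/2}$ for every real $\lambda$.

We use two standard inequalities. First, let $(S_j)$ be a martingale starting at zero whose increments are conditionally subgaussian, with deterministic proxies of total at most $v$. Then
$$\mathbb P\Big(\sup_jS_j\ge x\Big)\le e^{-x^2/(2v)},\qquad x\ge0.\tag{4}$$
Second, Harris's inequality [13, Thm. 2.15] states that $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$ for bounded functions of independent real variables when $f$ is nondecreasing and $g$ is nonincreasing in every coordinate.

As in [5], let $\xi_{n,1},\dots,\xi_{n,n}$ be the errors at the candidate of iteration $n-1$, or the initial errors if $n=k_0$. Write $\bar\xi_n$ for their mean. Let $\zeta_l$ be the error of the extra measurement taken if iteration $l-1$ ends in rejection. It is defined whether or not it is used. Let $\mathcal H_k$ be generated by the $U_j$ with $j<k$ and the $\xi_{n,i},\zeta_l$ with $n,l\le k$. Let $\mathcal F_k$ be generated by $\mathcal H_k$ and $U_k$.

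**A1** *(Loss).* $L$ is measurable and $L^*=\inf L>-\infty$. Write $S_\eta=\{\theta:L(\theta)<L^*+\eta\}$.

**A2** *(Noise).* The errors are i.i.d., centered, and subgaussian with variance proxy $\sigma^2>0$.

**A3** *(Reachability of order $\alpha\in(0,\infty]$).* For each $\eta>0$ there is $\delta(\eta)>0$ such that, for all $k$,
$$\mathbb P(\theta_{\rm new}(k+1)\in S_\eta\mid\mathcal H_k)\ge\delta(\eta).$$
If $\alpha<\infty$, we require $\delta(\eta)\ge\kappa\eta^\alpha$ for some $\kappa>0$ and all small $\eta$. If $\alpha=\infty$, no rate is required.

The assumptions of [5] imply A1–A3 with $\alpha=\infty$. Define
$$r=\max\{0,1-2/\alpha\},\qquad c_{\rm mask}=\sqrt r+\sqrt{2-r},\qquad c_{\rm full}=\sqrt r+\sqrt2.\tag{5}$$

**Theorem 1.** Under A1–A3, $L(\hat\theta_k)\to L^*$ almost surely for every proposal rule and either threshold. The search is almost surely eventually monotone in each of the following cases.

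- **(a)** The rule is masked and $c>c_{\rm mask}$.
- **(b)** The rule is unrestricted, and either $c>c_{\rm full}$ or $c=1+\sqrt2$.
- **(c)** The rule is unrestricted and the counting threshold is used. In this case, also $\limsup_k\tau_k/(\sigma u_k)\le b+\sqrt r$ almost surely.

Without A3, statements (a)–(c) remain true with $r=1$.

*Proof.* Parts I–III bound the number of acceptances and prove convergence. Parts IV and V turn this count into a bound on the pooled error. Part VI treats masked rules, and Part VII treats the endpoint $1+\sqrt2$.

By scaling, take $\sigma=1$. Both thresholds lie between positive constant multiples of the decreasing sequence $u_k$. The letter $N$ denotes a power of two. Statements about sample paths hold almost surely.

### Part I: The pooled error

Put $e_k=Y_k-L(\hat\theta_k)$. Let $n_k=j+1$ if the last acceptance before iteration $k$ occurred at iteration $j$, and let $n_k=k_0$ if there was none. The decomposition in [5] reads
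$$e_k=A_k(n_k),\qquad A_k(n)=\frac1k\Big(n\bar\xi_n+\sum_{l=n+1}^k\zeta_l\Big).$$
By (1), a false acceptance requires
$$e_k-\bar\xi_{k+1}>\tau_k.\tag{6}$$

Each $A_k(n)$ is a mean of $k$ independent errors. Hence $\mathbb P(\max_n|A_k(n)|>3u_k)\le2k(k+1)^{-9/2}$. Since $\bar\xi_{k+1}=A_{k+1}(k+1)$, the Borel–Cantelli lemma gives
$$|e_k|\le3u_k,\qquad|\bar\xi_{k+1}|\le3u_k\qquad\text{for all large }k.\tag{7}$$

### Part II: A budget for acceptances

The update rule implies
$$Y_{k+1}-Y_k\le-\tau_kI_k+(1-I_k)\frac{\zeta_{k+1}-e_k}{k+1}.$$
The decision $I_k$ is made before $\zeta_{k+1}$ is used. Thus the terms $(1-I_k)\zeta_{k+1}/(k+1)$ are martingale differences, and their proxies over $k\ge N$ total at most $1/N$. By (4), their partial sums starting at $N$ exceed $u_N$ in absolute value with probability at most $2(N+1)^{-1/2}$. This is summable over powers of two.

Together with (7), we obtain, for all large $N$,
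$$Y_t+\sum_{k=s}^{t-1}\tau_kI_k\le Y_s+5u_N,\qquad N\le s\le t\le2N.\tag{8}$$
Take $s=N$ and $t=2N$, and sum over $N$. The sequence $Y_k$ is bounded below by A1 and (7), and $\sum_Nu_N<\infty$. Therefore
$$\sum_ku_kI_k<\infty.\tag{9}$$
Since $u_k(M_k-1)$ is at most this sum, $M_k=O(\sqrt k)$.

### Part III: Convergence and the number of acceptances

Choose $\eta_N\to0$ with $N\delta(\eta_N)\ge\log N$ for large $N$. If $\alpha<\infty$, take $\eta_N=(\log N/(\kappa N))^{1/\alpha}$. The probability that no candidate of the iterations in $[N,2N)$ lies in $S_{\eta_N}$ is at most $1/N$. So, for all large $N$, some iteration $k\in[N,2N)$ has such a candidate, and
$$\bar y_{k+1}\le L^*+\eta_N+3u_N.$$

Either $Y_{k+1}=\bar y_{k+1}$ or $Y_k\le\bar y_{k+1}+\tau_k$. In both cases, (8) gives $Y_{2N}\le L^*+\eta_N+O(u_N)$. Applying (7) and (8) on the next block yields
$$L(\hat\theta_t)-L^*+\sum_{k=2N}^{t-1}\tau_kI_k\le\eta_N+O(u_N),\qquad2N\le t\le4N.$$
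This proves convergence. It also bounds the number of acceptances in $[2N,4N)$ by $O(1+\eta_N/u_N)$. Using this bound when $\alpha<\infty$ and Part II otherwise, we get
$$\limsup_k\frac{2\log M_k}{\log k}\le r.\tag{10}$$
Assumption A3 is not used again.

### Part IV: A union bound over accepted points only

For $n>k_0$, let $B_n$ be an event determined by $\mathcal F_{n-1}$, by $\bar\xi_n$, and by the errors $\xi_{l,i},\zeta_l$ with $l>n$. Suppose its indicator is nondecreasing in $\bar\xi_n$. Put $q_n=\mathbb P(B_n\mid\mathcal F_{n-1})$. We claim that
$$\sum_nI_{n-1}q_n<\infty\quad\Longrightarrow\quad\sum_nI_{n-1}\mathbf 1_{B_n}<\infty.\tag{11}$$

Given $\mathcal F_{n-1}$, the decision $I_{n-1}$ is a nonincreasing function of $\bar\xi_n$. Integrating out the later errors and applying Harris's inequality gives
$$\mathbb E[I_{n-1}\mathbf 1_{B_n}\mid\mathcal F_{n-1}]\le\mathbb E[I_{n-1}q_n\mid\mathcal F_{n-1}].$$
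For an integer $R$, multiply by the $\mathcal F_{n-1}$-measurable indicator of $\{\sum_{m<n}I_{m-1}q_m\le R\}$. Take expectations and sum over $n$. The right side totals at most $R+1$. Hence the second series in (11) is finite whenever the first is at most $R$. Letting $R\to\infty$ proves the claim.

### Part V: Unrestricted rules

Fix $\varepsilon>0$ and $1<\gamma<1+\varepsilon^2/2$. Put $j=M_{n-1}+1\le n$, which is the value of $M_n$ if iteration $n-1$ ends in acceptance. Let
$$B_n=\Big\{\sqrt k\,A_k(n)>\sqrt{2\log j}+\varepsilon\sqrt{\log k}\ \text{ for some }k\ge n\Big\}.$$
Apply (4) to the random walk $kA_k(n)$ on each interval $[n\gamma^i,n\gamma^{i+1})$. This gives
$$q_n\le\sum_{i\ge0}j^{-1/\gamma}(n\gamma^i)^{-\varepsilon^2/(2\gamma)}\le Cj^{-(1+\varepsilon^2/2)/\gamma}.$$
Different acceptances have different values of $j$, so $\sum_nI_{n-1}q_n<\infty$.

By (11), $B_n$ occurs for only finitely many accepted points. For each of these values of $n$, and for $n=k_0$, the law of the iterated logarithm gives $A_k(n)=o(u_k)$. Consequently,
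$$e_k\le\sqrt{\frac{2\log M_k}{k}}+\varepsilon u_k\qquad\text{for all large }k.\tag{12}$$

Define
$$X_k=\frac{\max\{e_k,0\}}{u_k},\qquad W_k=\frac{\max\{-\bar\xi_{k+1},0\}}{u_k}.$$
By (10) and (12), $\limsup X_k\le\sqrt r$. Since $\mathbb P(W_k\ge y)\le(k+1)^{-y^2/2}$ for $y\ge0$, we also have $\limsup W_k\le\sqrt2$. Thus (6) eventually fails if $c>c_{\rm full}$.

For the counting threshold, (6) eventually fails by (12) with $\varepsilon<b-\sqrt2$. Its stated size follows from (10). This proves (c).

### Part VI: Masked rules

Fix $k_0\le n\le k$. Condition on all inputs and on all errors except
$$V=(\xi_{n,1},\dots,\xi_{n,n},\zeta_{n+1},\dots,\zeta_k).$$
Consider the run in which iteration $n-1$ is forced to accept and iterations $n,\dots,k-1$ are forced to reject. If $n=k_0$, omit the forced acceptance. The candidates of this run through iteration $k$ do not depend on $V$, because each coordinate of $V$ is either not yet drawn or hidden from the rule.

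By induction over the iterations, $n_k=n$ holds exactly when test (1) agrees with every forced decision. The acceptance imposes a fixed upper bound on $\bar\xi_n$. The rejection at iteration $l$ imposes a fixed upper bound on $A_l(n)$. Hence $\mathbf 1\{n_k=n\}$ is nonincreasing in $V$, whereas $A_k(n)$ is nondecreasing. Harris's inequality gives, for every real $t$,
$$\mathbb P(e_k\ge t)\le\sum_n\mathbb P(n_k=n)\,\mathbb P(A_k(n)\ge t)=\mathbb P(\bar\xi_k\ge t).\tag{13}$$

Since $W_k$ is independent of $X_k$,
$$\mathbb P(X_k\ge x,\ W_k\ge y)\le(k+1)^{-(x^2+y^2)/2},\qquad x,y\ge0.$$
Apply the Borel–Cantelli lemma to all such rational pairs with $x^2+y^2>2$. Every limit point $(x,y)$ of the bounded sequence $(X_k,W_k)$ then satisfies $x^2+y^2\le2$. By Part V, it also satisfies $x\le\sqrt r\le1$. The function $x+\sqrt{2-x^2}$ increases on $[0,1]$, so $\limsup(X_k+W_k)\le c_{\rm mask}$. With (6), this proves (a).

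### Part VII: The endpoint

Let $c=1+\sqrt2$, and now put
$$B_n=\{A_k(n)-\bar\xi_{k+1}>cu_k\ \text{ for some }k\ge n\}.$$
This event is independent of $\mathcal F_{n-1}$. A false acceptance at iteration $k$ implies $B_{n_k}$, and different acceptances have different values of $n_k$. By (9) and (11), it suffices to prove $\mathbb P(B_n)=O(u_n)$.

For a large integer $i$, put $\ell=\sqrt i$, $a=e^\ell$, and $a'=e^{\sqrt{i+1}}\le ae^{1/(2\ell)}$. Let $J$ be the set of integers $k\ge n$ in $[a,a')$, so that $|J|\le a/\ell$. If $J$ is nonempty, define
$$T_1=\max_{k\in J}\frac{kA_k(n)}{\sqrt{a'}},\qquad T_2=\max_{k\in J}\frac{-k\bar\xi_{k+1}}{\sqrt{a'}}.$$
These variables involve disjoint sets of errors and are independent. If the inequality defining $B_n$ holds for some $k\in J$, then
$$T_1+T_2>c\sqrt{\ell a/a'}\ge c\sqrt\ell-1/\sqrt\ell.\tag{14}$$

By (4), $\mathbb P(T_1>z)\le e^{\ell/2-z\sqrt\ell}$ for every real $z$. With $w=\sqrt{2\ell-2\log\ell}$, a union bound gives $\mathbb P(T_2>w+t)\le e^{-wt}$ for $t\ge0$. Hence, for large $i$,
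$$\mathbb Ee^{\sqrt\ell\,T_2}\le\frac{w}{w-\sqrt\ell}\,e^{w\sqrt\ell}\le4e^{\sqrt2\,\ell}\ell^{-1/\sqrt2}.$$
Conditioning on $T_2$ shows that (14) has probability at most
$$e^{\ell/2-c\ell+1}\,\mathbb Ee^{\sqrt\ell\,T_2}\le4e^{1-\ell/2}\ell^{-1/\sqrt2}.$$
Sum over $i\ge\lfloor\log^2n\rfloor$ and compare with an integral, using $di=2\ell\,d\ell$. The result is
$$\mathbb P(B_n)=O\big(n^{-1/2}(\log n)^{1-1/\sqrt2}\big).$$
This is $O(u_n)$ because $1-1/\sqrt2<1/2$, which completes (b). ∎

## 4 Counterexamples

### 4.1 Setup and Constructions

Let the errors be $N(0,\sigma^2)$. Suppose that A1 holds, that $L(\hat\theta_0)>L^*$, and that $L$ takes every value in some interval $(L^*,L^*+a)$ with $a>0$. The last condition holds whenever $L$ is continuous and nonconstant and $\Theta$ is connected.

Fix an exploration distribution $\mu$ on $\Theta$. For $\alpha<\infty$, let it be any distribution with $\mu(S_\eta)\asymp\eta^\alpha$ as $\eta\to0$. For $\alpha=\infty$, let $0<\mu(S_\eta)\le\exp(-\kappa\eta^{-3})$ for some $\kappa>0$ and all small $\eta$. An example of the latter puts weights proportional to $e^{-j^3}$ on points of loss $L^*+1/j$, for all large $j$.

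A *$\mu$-rule* tosses a fair coin at each iteration. On heads it draws an *exploratory* candidate from $\mu$, and on tails it proposes a *planned* candidate. Every $\mu$-rule satisfies A3 with order $\alpha$.

**Theorem 2.** In this setting, the following hold for threshold (2).

- **(a)** If $c<c_{\rm mask}$, or if $\alpha=\infty$ and $c=2$, some blind $\mu$-rule makes infinitely many false acceptances almost surely.
- **(b)** If $c<c_{\rm full}$, some unrestricted $\mu$-rule does so. Apart from the decisions, it reads at most one bit about each accepted average.
- **(c)** If instead the range of $L$ contains a half-line $(-\infty,a)$ and $c<2\sqrt2$, some unrestricted rule does so.

*Proof.* Take $\sigma=1$ and, in (a) and (b), $L^*=0$. We specify planned candidates by their losses, fixing one point for each of the countably many values used. Wherever no attainable value is specified, the planned candidate is $\hat\theta_0$.

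The variables $Z_n=\sqrt n\,\bar\xi_n$ are independent standard normals. Write $\phi$ and $\bar\Phi$ for their density and upper tail. Parts I–III treat $\alpha>2$ and statement (c). Part IV treats $\alpha\le2$.

### Part I: A staircase of losses

Divide the iterations into blocks $[N,2N)$, with $N$ a power of two, and put $\ell=\log(4N)$. If $\alpha<\infty$, fix $0<\rho<r/2$ and let $m=m_N=\lfloor N^\rho\rfloor$. If $\alpha=\infty$, let $\rho=1/2$ and $m=m_N=\lfloor\sqrt N/\ell^2\rfloor$. Define
$$d_N=(c+7)u_N,\qquad h_N=\sum_{N'\ge N}m_{N'}d_{N'},\qquad v_j=h_N-jd_N\quad(0\le j\le m),$$
where the sum is over powers of two. Note that $v_m=h_{2N}$.

If $\alpha<\infty$, then $h_N=N^{\rho-1/2+o(1)}$. If $\alpha=\infty$, then $h_N=O(\ell^{-1/2})$. In both cases $\sum_NN\mu(S_{h_N})<\infty$. Thus, for all large $N$, the initial point and all exploratory candidates before iteration $2N$ have loss at least $h_N$.

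A planned candidate *on step $j\ge1$* has loss in $[v_j,v_j+1/N]$. Our rules visit the steps in increasing order. The first candidate on a step therefore improves on every earlier point by more than $(c+6)u_N$. By (7), it is accepted when $N$ is large.

A union bound and the Borel–Cantelli lemma show that, for all large $k$ and every $n\le k$,
$$\Big|\sum_{l=n+1}^k\zeta_l\Big|\le3\sqrt{(k-n)\log k}.$$
Fix $0<\varepsilon<1$. With (7), this gives
$$\sqrt k\,\big(A_k(n)-\bar\xi_{k+1}\big)=Z_n-Z_{k+1}+O(N^{-\varepsilon/2}\sqrt\ell),$$
uniformly over $N\le n\le k<2N$ with $k-n\le N^{1-\varepsilon}$. Moreover, $\sqrt\ell-\sqrt{\log(k+1)}\ge(\log2)/(2\sqrt\ell)$. For such $n,k$ and all large $N$, it follows that
$$Z_n-Z_{k+1}\ge c\sqrt\ell\quad\Longrightarrow\quad A_k(n)-\bar\xi_{k+1}>\tau_k+1/N.\tag{15}$$
If $n_k=n$, the right side forces acceptance of any candidate that is worse by at most $1/N$.

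### Part II: A blind rule

Divide the start of each block into $m$ consecutive windows of length $t=\lfloor N/m\rfloor$. At position $s=0,\dots,t-1$ of window $j$, the planned candidate has loss $v_j+s/N^2$.

Let $n-1$ be the first iteration of window $j$. Let $E_j$ be the event that this iteration is planned and that $Z_n-Z_{k+1}\ge c\sqrt\ell$ for some later planned iteration $k$ of the window.

On $E_j$, for large $N$, the first candidate is accepted and all later candidates of the window are strictly worse. By (15) with $\varepsilon=\rho/2$, another acceptance occurs no later than iteration $k$. The first such acceptance is false. The events $E_j$ are independent across all windows and blocks, so it suffices to prove $\sum_Nm\,\mathbb P(E_1)=\infty$.

Suppose $\alpha<\infty$ and $c<c_{\rm mask}$. Taking $\rho$ close to $r/2$, choose $x,y>0$ with
$$x^2<2\rho,\qquad y^2<2-2\rho,\qquad x+y\ge c.$$
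Then $t\bar\Phi(y\sqrt\ell)\to\infty$, and
$$\mathbb P(E_1)\ge\tfrac12\bar\Phi(x\sqrt\ell)\Big[1-\big(1-\tfrac12\bar\Phi(y\sqrt\ell)\big)^{t-1}\Big]=N^{-x^2/2+o(1)}.$$
Hence $m\,\mathbb P(E_1)\to\infty$.

Suppose $\alpha=\infty$ and $c\le2$. Condition on $Z_n=\sqrt\ell-z$ with $1\le z\le2$. Since $t\bar\Phi(\sqrt\ell+z)\to0$ uniformly on this interval, for large $N$ we have
$$\mathbb P(E_1)\ge\frac t8\int_1^2\phi(\sqrt\ell-z)\,\bar\Phi(\sqrt\ell+z)\,dz\asymp\frac{t}{N\sqrt\ell}.$$
Because $mt\ge N/2$ and $\sum_N\ell^{-1/2}=\infty$, the required series diverges.

### Part III: A rule that reads one bit

If $c<c_{\rm full}$, we can choose an admissible $\rho$ and $x,y,\varepsilon>0$ with
$$x^2<2\rho,\qquad y^2<2(1-\varepsilon),\qquad\rho<1-\varepsilon,\qquad x+y\ge c.$$
At iteration $N+j-1$, for $j=1,\dots,m$, the planned candidate has loss $v_j$. This descent stops as soon as a planned candidate is accepted with measured average at least $v_j+x\sqrt{\ell/(N+j)}$, that is, with $Z_{N+j}\ge x\sqrt\ell$. All remaining planned candidates of the block then have loss $v_j+1/N$.

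The probability that no planned iteration $k\in[N,N+m)$ has $Z_{k+1}\ge x\sqrt\ell$ is at most $\exp(-N^{\rho-x^2/2+o(1)})$. The probability that no planned iteration $k\in[N+m,N+N^{1-\varepsilon}]$ has $Z_{k+1}\le-y\sqrt\ell$ is at most $\exp(-N^{1-\varepsilon-y^2/2+o(1)})$. Both bounds are summable.

Thus the descent stops in every late block. All subsequent candidates of that block are strictly worse than the point where it stopped, and (15) shows that one of them is accepted. This proves (b) for $\alpha>2$.

For (c), make every iteration planned. Take $m_N=\lfloor N^\rho\rfloor$ with $1/2<\rho<1$, and put $h_N=-\sum_{N'<N}m_{N'}d_{N'}$. Then $h_N\to-\infty$ and $v_m=h_{2N}$, so the same argument applies. Now both $x$ and $y$ can be taken arbitrarily close to $\sqrt2$.

### Part IV: The case $\alpha\le2$

Both constants equal $\sqrt2$, so one blind rule for $c<\sqrt2$ proves (a) and (b). Use consecutive epochs $[N,N^9)$ with $N=2^{9^i}$. Choose $0<\eta_N\le N^{-9}$ with $\mu(S_{\eta_N})\le N^{-10}$. At iteration $k$ of the epoch, the planned candidate has loss $\eta_Nk/N^9<1/k$. By the Borel–Cantelli lemma, all exploratory candidates of every late epoch have loss at least $\eta_N$.

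We first show that $[K,2K^2)$ contains an acceptance for all large integers $K$. If it contains none, then (7) and the law of the iterated logarithm give
$$e_k=\frac1k\Big(Ke_K+\sum_{l=K+1}^k\zeta_l\Big)=o(u_k),\qquad K^2\le k<2K^2.$$
Fix $y\in(c,\sqrt2)$. Except with the summable probability $\exp(-K^{2-y^2+o(1)})$, some planned iteration in this range has $\bar\xi_{k+1}<-yu_k$. Its candidate passes (1), a contradiction. In particular, both $[N,N^3)$ and $[N^3,N^9)$ eventually contain acceptances.

Let $G_N$ be the event that $[N,N^3)$ contains an acceptance and the first one is planned. Let $G_N'$ be the corresponding event in which the first one is exploratory with loss at least $\eta_N$. Given $\mathcal H_k$, the acceptance probability is nonincreasing in the candidate's loss. Since the coin is fair, summing over the time of the first acceptance gives
$$\mathbb P(G_N'\mid\mathcal H_N)\le\mathbb P(G_N\mid\mathcal H_N).$$

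The conditional Borel–Cantelli lemma [14, Thm. 4.3.4] states that adapted events occur infinitely often exactly when their successive conditional probabilities have infinite sum, almost surely. Since $G_N\cup G_N'$ occurs in every late epoch, $\sum_N\mathbb P(G_N\mid\mathcal H_N)=\infty$. Hence $G_N$ occurs infinitely often. In each such late epoch, all candidates after the first accepted one are strictly worse than it, so the second acceptance is false. ∎

### 4.2 Results and Discussion

Suppose a continuous loss on a compact domain has a unique minimizer, which is interior and has a positive definite Hessian. Uniform exploration then gives $\alpha=p/2$, and Theorems 1 and 2 yield the following critical constants.

| Setting | Blind or masked rules | Unrestricted rules |
|---|---|---|
| $p\le4$ | $\sqrt2\approx1.414$ | $\sqrt2\approx1.414$ |
| $p=5$ | $1.789$ | $1.861$ |
| $p=7$ | $1.908$ | $2.069$ |
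| $p=20$ | $1.990$ | $2.309$ |
| No reachability rate | $2$ (equality fails) | $1+\sqrt2$ (equality suffices) |

With remeasurement, a false acceptance at iteration $k$ has probability at most $(k+1)^{-c^2/4}$ for every proposal rule, so $c>2$ always suffices. By (6) and (13), pooling obeys the same bound for masked rules. This removes the factor $2k$ from the bound on false acceptances supplied by [5, 6]. Without masking, pooling has a real cost: for $p\ge7$, some thresholds that are safe under remeasurement permit infinitely many false acceptances.

The union bound in [5] uses neither blindness nor a lower bound on the loss. Theorem 2(c) shows that its constant $2\sqrt2$ is optimal in that generality.

These are worst-case statements. The rules in Theorem 2 are constructed with knowledge of $L$, and the blind ones vary their sampling distribution with $k$, as [5] permits. A particular rule may tolerate a smaller threshold.

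## 5 Conclusions

We have determined how the threshold needed for pooled comparisons depends on the information used to propose candidates. Hiding only the pooled sample at the current estimate makes any adaptive rule as safe, in the worst case, as a blind one. Revealing it raises the critical constant from $\sqrt r+\sqrt{2-r}$ to $\sqrt r+\sqrt2$. Without a reachability rate, the exact conditions are $c>2$ and $c\ge1+\sqrt2$.

The positive error that a rule can select at the current estimate is controlled by the number of acceptances. That number is observable, so the counting threshold protects against every proposal rule without knowledge of $\alpha$.

Two questions remain open. We have not decided what happens exactly at the critical constants when $\alpha$ is finite. We also do not know the constants for population methods, which retain several pooled averages at once.
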